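# On the clique facets of multi-index assignment polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Appa, Magos and Mourtos found a family of clique facets of the $k$-index axial assignment polytope of order $n$. For fixed $k$, it has $O(n^k)$ members. We determine how far this family can be enlarged. For all $k\ge3$ and $n\ge4$, every maximal clique of the intersection graph, other than the support of a constraint, induces a facet. The number of these facets is $n^{\Theta(k2^k)}$, with absolute constants in the exponent. The facet statement fails for $n=3$. The lower bound comes from a random construction in the binary cube. For the $(k,s)$ assignment polytope with $s\ge1$, $k-s\ge2$ and $n$ sufficiently large in terms of $k$, the same facet statement holds and the number of clique facets is $n^{\Theta(s+(k-s)2^{k-s})}$.

*AMS classification:* 90C57; 90C27; 05D05; 05D40

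*Keywords:* Multi-index assignment; Facet; Clique; Maximal intersecting family

## 1. Introduction

Clique inequalities are among the most basic cutting planes for packing and partitioning problems. Padberg [13] proved that every maximal clique of the intersection graph induces a facet of the set-packing polytope. A set-partitioning polytope is only a face of the packing polytope, and a clique inequality need not induce a facet of this face.

The $(k,s)$ assignment problems of Appa, Magos and Mourtos [2] are partitioning problems that include the axial ($s=1$) and planar ($s=2$) problems on $k$ sets of size $n$. Their cliques were studied by Balas and Saltzman [4] for $(k,s)=(3,1)$, and in [3] for $(k,s)=(4,2)$. For all axial problems with $k\ge3$ and $n\ge5$, a family of clique facets is given in [2, Theorem 14]. Each member is built around one tuple. There are $n^k$ members for odd $k$, and at most $n^k2^{\frac12\binom{k}{k/2}}$ for even $k$. Magos and Mourtos [11] obtained further classes for the axial and planar polytopes, together with separation procedures. The dimension question raised in [2] has been pursued by Bulutoglu [6] and Lee [9]. To our knowledge, neither a facet theorem for arbitrary cliques nor the order of growth of their number has been established for general $k$.

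In the axial case, the cliques are the maximal intersecting families of the complete $k$-partite $k$-uniform hypergraph. Maximal intersecting families of $k$-subsets of an $n$-set have been counted before. Balogh et al. [5] bounded their number by a power of $n$ with exponent of order $k\binom{2k}{k}$. Nagy and Patkós [12] then showed that, for fixed $k$ and $n\to\infty$, the factor $k$ can be removed. In our setting, the method of [5] gives an exponent of order $k2^k$, and one might expect the factor $k$ to be removable again.

We show that it is not. For all $k\ge3$ and $n\ge4$, the number of clique facets of the axial polytope lies between
$$
(n-1)^{(k-1)2^k/480}\qquad\text{and}\qquad n^{k2^{k-1}} .
$$
The main step is to construct cliques in which $\Omega(k2^k)$ symbols can be chosen independently of one another.

Section 2 gives the definitions and preliminary lemmas. Section 3 counts the cliques whenever $k-s\ge2$. In Section 4, we prove that all non-trivial cliques induce distinct facets of the axial polytope for $n\ge4$, show that this threshold is sharp, and count the facets up to symmetry for large $k$. Section 5 extends the facet theorem to $s\ge2$ for sufficiently large $n$.

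## 2. The $(k,s)$ assignment problem

### 2.1. Mathematical formulation

Let $K=\{1,\dots,k\}$ and $M=\{0,\dots,n-1\}$, where $n\ge2$. Throughout, $s\ge1$ and
$$t=k-s\ge2 .$$
We call the elements of $K$ *positions*, those of $M$ *symbols*, and those of $M^K$ *tuples*. There is a binary variable $x_c$ for each tuple $c$, and the constraints are
$$
\sum\{x_c: c_i=m_i\text{ for all }i\in S\}=1\qquad(S\subseteq K,\ |S|=s,\ m\in M^S). \tag{1}
$$
The matrix of (1) is denoted by $A_n^{(k,s)}$, and the convex hull of its binary solutions by $P_{n;I}^{(k,s)}$. We identify a binary solution with its support, and call it simply a *solution*.

Vectors indexed by $M^K$ are regarded as functions on tuples. The row space of $A_n^{(k,s)}$ then consists of the sums of functions that each depend on at most $s$ positions.

A *box* is a set $Y=Y_1\times\dots\times Y_k$ with $Y_i\subseteq M$. If all $Y_i$ have size $q$, a *solution on $Y$* is a solution of the problem of order $q$ with these symbol sets. Permuting the symbols at one position maps solutions to solutions. Following [2], a transposition of this kind is called an *interchange*.

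### 2.2. Cliques and related structures

Let $|c\cap d|$ be the number of positions at which $c$ and $d$ agree, so that their Hamming distance is $\operatorname{dist}(c,d)=k-|c\cap d|$. The tuples are *disjoint* if $|c\cap d|=0$. In the *intersection graph*, distinct tuples $c,d$ are adjacent if $|c\cap d|\ge s$. A *clique* always means a maximal set of pairwise adjacent tuples.

The support of each constraint (1) is a clique, which we call *trivial*. Let $\kappa(k,s,n)$ be the number of non-trivial cliques. Each clique $Q$ gives the valid inequality
$$
x(Q):=\sum_{c\in Q}x_c\le1 ,
$$
and $F(Q)$ denotes the face of $P_{n;I}^{(k,s)}$ on which equality holds. A *clique facet* is a facet of the form $F(Q)$. A trivial clique gives the whole polytope.

We use the following result of Alon, Jin and Sudakov.

**Theorem 1** ([1, Theorem 1.5]). *Let $u^1,\dots,u^m,v^1,\dots,v^m$ be words of a common length greater than $r\ge0$, over any alphabet. If $\operatorname{dist}(u^j,v^j)>r$ for all $j$, and $\operatorname{dist}(u^j,v^l)\le r$ for all $j\ne l$, then $m\le2^{r+1}$.*

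Given a clique $Q$, a symbol $\alpha$ is *essential at position $i$* if there are $c,d\in Q$ with $|c\cap d|=s$ and $c_i=d_i=\alpha$. An entry of a tuple is essential if its symbol is essential at its position.

**Lemma 2.** *Let $Q$ be a clique.*

(a) *Changing an inessential entry of a member of $Q$ to any symbol gives a member of $Q$.*

(b) *At most $2^{t-1}$ symbols are essential at each position.*

(c) *If $Q$ is non-trivial, each of its members has at least $s+1$ essential entries.*

**Proof.** (a) Let $c\in Q$ have an inessential entry $c_i$. Every $d\in Q$ has $d_i\ne c_i$ or $|c\cap d|\ge s+1$. The changed tuple therefore agrees with every member of $Q$ in at least $s$ positions. It belongs to $Q$ by maximality.

(b) For each symbol $\alpha$ essential at $i$, choose witnesses $c^\alpha,d^\alpha$ and delete position $i$. The two resulting words are at distance $t$. Words belonging to different symbols are at distance at most $t-1$. Apply Theorem 1, with $r=t-1$, to all pairs $(c^\alpha,d^\alpha)$ and $(d^\alpha,c^\alpha)$.

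(c) Otherwise, by (a), $Q$ contains a trivial clique and hence equals it. □

The facet proofs in Sections 4 and 5 both rest on the next criterion.

**Lemma 3.** *Suppose that every tuple lies in a solution, and that every non-trivial clique $Q$ has the following properties.*

(i) *Each $c\notin Q$ lies in a solution containing no member of $Q$.*

(ii) *If $ax$ is constant on $F(Q)$, then $a$ agrees outside $Q$ with a vector in the row space of $A_n^{(k,s)}$.*

*Then the non-trivial cliques induce pairwise distinct facets of $P_{n;I}^{(k,s)}$.*

**Proof.** The face $F(Q)$ is non-empty, and it is proper by (i). Let $ax$ be constant on $F(Q)$, and let $p$ be the vector given by (ii). Then $(a-p)x$ has a constant value $\pi$ on $F(Q)$. A solution containing $c\in Q$ contains no other member of $Q$, so $(a-p)(c)=\pi$. Hence $a=p+\pi\mathbf 1_Q$. It follows that
$$
\dim F(Q)\ge n^k-\operatorname{rank}A_n^{(k,s)}-1\ge\dim P_{n;I}^{(k,s)}-1 ,
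$$
so $F(Q)$ is a facet. If $Q'$ is another clique, applying (i) to some $c\in Q'\setminus Q$ gives a point of $F(Q')\setminus F(Q)$. □

## 3. The number of cliques

We begin with upper bounds. These combine the generating sets of [5] with Theorem 1 or, for $s=1$, with the rank argument of Lovász, Nešetřil and Pultr [10].

**Proposition 4.** *We have*
$$
\kappa(k,s,n)\le\binom ks^{2^{t+1}}n^{\,s+t2^{t+1}}
\qquad\text{and}\qquad
\kappa(k,1,n)\le n^{k2^{k-1}} .
$$

**Proof.** For $X\subseteq M^K$, let $N(X)$ be the set of tuples within distance $t$ of every member of $X$. A clique $Q$ satisfies $N(Q)=Q$. Choose an inclusion-minimal set $X=\{c^1,\dots,c^m\}\subseteq Q$ with $N(X)=Q$. It is non-empty and determines $Q$. By minimality, there are tuples $d^1,\dots,d^m$ with
$$
\operatorname{dist}(c^j,d^j)>t,\qquad \operatorname{dist}(c^l,d^j)\le t\quad(l\ne j).
$$
Theorem 1 gives $m\le2^{t+1}$. Write $X$ as a list of length $2^{t+1}$, allowing repetitions. There are $n^k$ choices for the first term. Each later term is within distance $t$ of the first, so it has at most $\binom ks n^t$ choices. This proves the first bound.

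Now let $s=1$. The real matrix $H(u,v)=\prod_{i\in K}(u_i-v_i)$ has rank at most $2^k$, as is seen by expanding the product. Its entry $H(u,v)$ is non-zero exactly when $u$ and $v$ are disjoint. Taking rows and columns $c^1,\dots,c^m,d^1,\dots,d^m$ gives a matrix
$$
\begin{pmatrix}0&D\\ \pm D&*\end{pmatrix},
$$
where $D$ is diagonal and non-singular. Hence $m\le2^{k-1}$, and the second bound follows. □

For the lower bound, we start from a familiar way of building intersecting families, in which two complementary sets are made to meet by giving them a common new point (see [14] and [12, Construction 2.1]). Applied to binary words, it gives one free symbol per complementary pair, and thus an exponent of order $2^k$. To gain a factor $k$, we make a typical word take part in $\Omega(k)$ such pairs at once. The pairs will be indexed by edges of the cube $\{0,1\}^t$.

A vertex of the cube is *even* or *odd* according to its weight. The *direction* of an edge is the coordinate in which its ends differ. We write $u\oplus I$ for the vertex obtained from $u$ by flipping the coordinates in $I$.

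Given a set $E$ of edges, let $D(u)$ be the set of directions of the edges of $E$ at $u$. The vertex $u$ is *covered* if $D(u)\ne\emptyset$. We call $E$ *admissible* if, for all covered vertices $u,u'$ of opposite parity,
$$
I\subseteq D(u),\quad J\subseteq D(u'),\quad u\oplus I=u'\oplus J
\quad\Longrightarrow\quad |I|+|J|=1. \tag{2}
$$
Note that the conclusion of (2) implies $uu'\in E$.

**Proposition 5.** *If $E$ is admissible and has edges in at least two directions, then*
$$\kappa(k,s,n)\ge n^{s-1}(n-1)^{|E|}.$$

**Proof.** First let $s=1$, so that $k=t+1$. A *labelling* is a map $\ell:E\to M$ such that an edge with direction $i$ and odd end $v$ receives a label different from $v_i$. There are $(n-1)^{|E|}$ labellings.

For a labelling $\ell$ and a covered vertex $u$, define a tuple $c^\ell(u)$ as follows. Its last entry is $0$ if $u$ is even and $1$ if $u$ is odd. For $i\le t$, put
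$$
c^\ell(u)_i=
\begin{cases}
\text{the label of the edge at $u$ in direction $i$},& i\in D(u),\\
u_i,& i\notin D(u),\ u\text{ even},\\
1-u_i,& i\notin D(u),\ u\text{ odd}.
\end{cases}
$$
Let $X_\ell$ be the set of these tuples.

We check that no two members of $X_\ell$ are disjoint. Tuples coming from vertices of equal parity agree in the last position. Let $w$ be even and $v$ odd, both covered. If $vw\in E$, their tuples share the label of this edge. If $vw\notin E$, there is a position $i\notin D(w)\cup D(v)$ with $w_i\ne v_i$. Otherwise, the coordinates in which $v,w$ differ could be split into $I\subseteq D(w)$ and $J\subseteq D(v)$, and (2) would give $vw\in E$. At this position, both tuples have the entry $w_i=1-v_i$.

Next, let $vw\in E$ have direction $i$, with $w$ even. We claim that, for any labellings $\ell,\ell'$,
$$
c^\ell(w)_j\ne c^{\ell'}(v)_j\qquad\text{for all }j\ne i. \tag{3}
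$$
This is clear for $j=t+1$. For the other $j\ne i$, we have $w_j=v_j$. The direction $j$ cannot lie in both $D(w)$ and $D(v)$, since $I=\{i,j\}$ and $J=\{j\}$ would violate (2). Three cases remain.

- If $j$ lies in neither set, the two entries are $w_j$ and $1-w_j$.
- If $j\in D(w)$, the first entry labels an edge whose odd end has $j$th coordinate $1-w_j$. It therefore differs from $1-w_j$, which is the second entry.
- If $j\in D(v)$, the second entry differs from $v_j=w_j$, which is the first entry.

This proves (3).

Extend each $X_\ell$ to a clique $Q_\ell$. If $\ell$ and $\ell'$ differ on $vw$, then $c^\ell(w)$ and $c^{\ell'}(v)$ are disjoint by (3). Hence the cliques $Q_\ell$ are distinct. Applying (3), with $\ell'=\ell$, to edges in two directions shows that no position is constant on $X_\ell$. Thus $Q_\ell$ is non-trivial.

For general $s$, prefix all members of $X_\ell$ with a common word of length $s-1$. The resulting tuples are pairwise adjacent and have only $s-1$ constant positions, so they extend to a non-trivial clique. By (3), two such families with different prefixes or different labellings contain tuples that agree in fewer than $s$ positions. They therefore extend to different cliques. □

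It remains to find an admissible set containing a constant fraction of the $t2^{t-1}$ edges of the cube. We use a sparse random set of centres, an idea that Ellis [7] used to construct large irredundant families of subcubes. There, one subcube joins a vertex to a nearest centre. Here, an edge is selected when each of its ends lies on a shortest path from the other end to that end's centre.

**Theorem 6.** *For every $t\ge2$, the cube $\{0,1\}^t$ has an admissible set of at least $t2^t/240$ edges, using at least two directions.*

**Proof.** Suppose first that $t\le120$. Let $h=\lfloor(t-1)/2\rfloor$, and take all edges between weights $h$ and $h+1$. If $u$ has weight $h+1$ and $u'$ has weight $h$, the hypothesis of (2) gives $h+1-|I|=h+|J|$. So this set is admissible. It uses every direction and has size
$$
t\binom{t-1}{h}\ge2^{t-1}\ge t2^t/240 .
$$

Now let $t>120$ and $r=\lfloor t/3\rfloor$. For each vertex $u$, put
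$$
R(u)=\{y:\operatorname{dist}(u,y)\le r,\ \operatorname{dist}(u,y)\equiv r \pmod 2\}.
$$
By Pascal's identity, $R(u)$ has size $\nu=\sum_{j=0}^r\binom{t-1}{j}$. Declare each vertex of the cube a *centre*, independently, with probability $1/\nu$.

We say that $u$ *points to* a neighbour $u'$ if $R(u)$ contains exactly one centre, denoted by $\rho(u)$, and
$$
\operatorname{dist}(u,\rho(u))=r,\qquad \operatorname{dist}(u',\rho(u))=r-1 .
$$
Let $E$ consist of the edges whose ends point to each other.

We first show that $E$ is admissible for every choice of centres. Let $u,u'$ be covered vertices of opposite parity, and let
$$y=u\oplus I=u'\oplus J,\qquad I\subseteq D(u),\quad J\subseteq D(u').$$
Since $|I|+|J|$ is odd, we may assume by symmetry that $|I|>|J|$. Write $\rho=\rho(u)$. The vertices $u$ and $\rho$ differ in every coordinate of $D(u)$, so
$$
\operatorname{dist}(y,\rho)=r-|I|. \tag{4}
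$$
Consequently, $\operatorname{dist}(u',\rho)\le r-|I|+|J|\le r-1$.

Take any $j\in D(u')$ and let $u''=u'\oplus\{j\}$. This vertex has the parity of $u$ and is within distance $r$ of $\rho$. Thus $\rho\in R(u'')$. Since $u''$ points to $u'$, uniqueness of the centre gives $\rho(u'')=\rho$, and hence
$$
\operatorname{dist}(u',\rho)=r-1,\qquad \operatorname{dist}(u'',\rho)=r .
$$
In particular, $u'$ and $\rho$ agree in coordinate $j$. This holds for every $j$ in the non-empty set $D(u')$, so
$$
\operatorname{dist}(y,\rho)=r-1+|J|. \tag{5}
$$
Comparing (4) and (5) gives $|I|+|J|=1$, as required.

We now estimate the expected size of $E$. Put $\xi=r/(t-r)$. Since $t>120$, we have $0.48\le\xi\le0.5$. For $1\le j\le r$, the ratio $\binom{t-1}{j-1}/\binom{t-1}{j}$ equals $j/(t-j)\le\xi$. Hence $\nu\le\binom{t-1}{r}/(1-\xi)$. The probability that $u$ points to a given neighbour is therefore
$$
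\binom{t-1}{r-1}\frac1\nu\Bigl(1-\frac1\nu\Bigr)^{\nu-1}
\ge\frac{\xi(1-\xi)}{\mathrm e}\ge\frac{0.2496}{\mathrm e}.
$$
For neighbours $u,u'$, the sets $R(u)$ and $R(u')$ lie in opposite parity classes. The events that $u$ points to $u'$ and that $u'$ points to $u$ are thus independent. So each edge belongs to $E$ with probability at least $(0.2496/\mathrm e)^2>1/120$.

Some choice of centres therefore gives $|E|\ge t2^{t-1}/120$. This exceeds $2^{t-1}$, the number of edges in one direction, so at least two directions occur. □

**Corollary 7.** $\kappa(k,s,n)\ge n^{s-1}(n-1)^{t2^t/240}$.

## 4. The axial assignment polytopes

In this section, $s=1$ and $k\ge3$. A function on a box is *additive* if it has the form $v\mapsto\sum_i\lambda_i(v_i)$. By [2, Theorem 9], the equations (1) describe the affine hull of the axial polytope of every order $q\ge3$. Equivalently, on a box whose sides all have size $q\ge3$, a function with the same sum over all solutions is additive.

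**Theorem 8.** *For $k\ge3$ and $n\ge4$, the non-trivial cliques induce pairwise distinct facets of $P_{n;I}^{(k,1)}$.*

**Proof.** Let $B(c)$ be the box of tuples disjoint from $c$. Its sides have size $n-1\ge3$. The solutions containing $c$ are obtained by adding $c$ to a solution on $B(c)$. In particular, every tuple lies in a solution. We verify the two conditions of Lemma 3 for a non-trivial clique $Q$.

(i) Let $c\notin Q$, and suppose that every solution containing $c$ meets $Q$. Then $\mathbf 1_Q$ has sum one over every solution on $B(c)$, so it is additive on $B(c)$.

An additive function with values in $\{0,1\}$ depends on at most one position, because each non-constant summand adds one to the difference between its maximum and minimum. Since $\mathbf 1_Q$ is not zero on $B(c)$, there are $i$ and $\alpha\ne c_i$ with
$$
\{v\in B(c):v_i=\alpha\}\subseteq Q .
$$
Any tuple $d$ with $d_i\ne\alpha$ is disjoint from one of these tuples. Hence all members of $Q$ have $i$th entry $\alpha$, contrary to non-triviality.

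(ii) Let $ax$ be constant on $F(Q)$. For each $c\in Q$, the function $a$ has the same sum over all solutions on $B(c)$. Thus there are functions $\lambda_i^c:M\setminus\{c_i\}\to\mathbb R$ with
$$
a(v)=\sum_{i\in K}\lambda_i^c(v_i)\qquad(v\in B(c)).
$$
For $c,d\in Q$, compare these expressions on the non-empty box $B(c)\cap B(d)$. Varying only position $i$ shows that $\lambda_i^c-\lambda_i^d$ is constant on $M\setminus\{c_i,d_i\}$.

Fix $i$. Since $Q$ is non-trivial, we can choose $c,d\in Q$ with $c_i\ne d_i$. After adding a constant to $\lambda_i^d$, the two functions $\lambda_i^c,\lambda_i^d$ agree on their common domain. Together they define a function $\lambda_i:M\to\mathbb R$.

For any $g\in Q$, the difference $\lambda_i-\lambda_i^g$ is constant on each of the sets
$$
M\setminus\{c_i,g_i\}\qquad\text{and}\qquad M\setminus\{d_i,g_i\}.
$$
These sets intersect because $n\ge4$, and their union is $M\setminus\{g_i\}$. So the difference is constant on $M\setminus\{g_i\}$.

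It follows that $a(v)-\sum_i\lambda_i(v_i)$ is constant on each box $B(g)$ with $g\in Q$. Any two of these boxes intersect, so the constants coincide. By maximality of $Q$, the union of the boxes is $M^K\setminus Q$. Absorbing the common constant into $\lambda_1$ proves (ii). □

The bound on $n$ cannot be lowered. The example below uses one of the three-index cliques of [4].

**Proposition 9.** *For every $k\ge3$, some non-trivial clique does not induce a facet of $P_{3;I}^{(k,1)}$.*

**Proof.** For $k=3$, take $Q_0=\{000,011,101,110\}$. Any two of these words agree somewhere, and every other word in $\{0,1,2\}^3$ is disjoint from one of them. So $Q_0$ is a non-trivial clique. Each tuple lies in four solutions, and thus $F(Q_0)$ has $16$ vertices. The polytope has dimension $27-7=20$. Hence $F(Q_0)$ is strictly contained in a facet $F'$.

For $k>3$, take the clique $Q=Q_0\times M^{k-3}$. Summing over the last $k-3$ indices maps $P_{3;I}^{(k,1)}$ onto $P_{3;I}^{(3,1)}$. The preimage of $F(Q_0)$ is $F(Q)$, and the preimage of $F'$ is a proper face strictly containing it. □

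Combining Theorem 8 with Proposition 4 and Corollary 7 gives our main result.

**Theorem 10.** *For all $k\ge3$ and $n\ge4$, the number of clique facets of $P_{n;I}^{(k,1)}$ equals $\kappa(k,1,n)$, and*
$$
(n-1)^{(k-1)2^k/480}\le\kappa(k,1,n)\le n^{k2^{k-1}} .
$$

Facets are usually listed by classes. Let $\psi(k,n)$ be the number of orbits of clique facets under permutations of the positions and of the symbols at each position. The family of [2] accounts for $2^{O(2^k/\sqrt k)}$ orbits.

**Theorem 11.** *For all sufficiently large $k$ and all $n\ge4$,*
$$
\log\psi(k,n)=\Theta\bigl(k2^k\min\{k,\log n\}\bigr),
$$
*where the implied constants are absolute.*

**Proof.** By Theorem 8, we may count orbits of non-trivial cliques. The generating set $X$ in the proof of Proposition 4 has at most $2^{k-1}$ members. After permuting symbols, it uses only the first $\min\{n,2^{k-1}\}$ symbols at each position. Hence
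$$
\psi(k,n)\le\bigl(\min\{n,2^{k-1}\}\bigr)^{k2^{k-1}} .
$$

For the lower bound, let $k\ge4$, $m=\min\{n,\lfloor2^{k/2}\rfloor\}$ and $L=\{0,\dots,m-1\}$. Apply the construction of Proposition 5 to the set $E$ of Theorem 6, using only labels in $L$. Then $X_\ell\subseteq L^K$. By (3), the cliques $Q_\ell$ have $(m-1)^{|E|}$ distinct intersections with $L^K$.

We bound the number of such intersections arising from the images of one clique $Q$. By Lemma 2(a), membership of a tuple in $Q$ depends only on the positions and symbols of its essential entries. The intersection of an image of $Q$ with $L^K$ is therefore determined by the permutation of positions and by one piece of information for each pair in $K\times L$: its preimage symbol if that is essential, and otherwise only the fact that it is inessential.

By Lemma 2(b), one orbit gives at most
$$k!\,(2^{k-2}+1)^{km}\le2^{k^2(m+1)}$$
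intersections. Thus
$$
\log_2\psi(k,n)\ge\frac{(k-1)2^k}{480}\log_2(m-1)-k^2(2^{k/2}+1).
$$
Since $m\ge4$, the second term is negligible for large $k$, uniformly in $n$. Finally, $\log(m-1)=\Theta(\min\{k,\log n\})$. □

## 5. The planar and higher assignment polytopes

For $s\ge2$, the polytope may be empty, and the tuples non-adjacent to a given tuple no longer form a box. We work instead with small boxes embedded in a large solution.

**Lemma 12.** *Fix $k,s$ and $m$. For sufficiently large $n$, every set of at most $m$ pairwise non-adjacent tuples extends to a solution.*

**Proof.** We use the following special case of a theorem of Keevash [8, Theorem 1.7]. Let $G$ be obtained from the complete $k$-partite $s$-uniform hypergraph with parts of size $n$ by deleting a bounded number of edges. Call $G$ *balanced* if the following holds for each set $f$ of at most $s$ vertices from distinct parts: the number of edges that contain $f$ and use the parts indexed by $S$ is the same for all $s$-sets $S\subseteq K$ that include the parts of $f$. If $G$ is balanced and $n$ is sufficiently large, then its edges can be partitioned into complete $s$-uniform hypergraphs, each having one vertex in every part. (The typicality hypothesis of [8] holds here, since all densities are $1-O(1/n)$ and each relevant common neighbourhood misses $O(1)$ vertices of a part.)

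Regard each given tuple as a set of $k$ vertices, and delete its $s$-subsets. No edge is deleted twice, because the tuples are non-adjacent. For a set $f$ as above, the number of remaining edges of any permitted type is $n^{s-|f|}$ minus the number of given tuples containing $f$. So $G$ is balanced. Its decomposition, together with the given tuples, is a solution. □

For tuples $z,v$ and $I\subseteq K$, let $z[v,I]$ be the tuple that agrees with $v$ on $I$ and with $z$ elsewhere. For a function $a$ and $T\subseteq K$, define
$$
\Delta_T(z,v)=\sum_{I\subseteq T}(-1)^{|T\setminus I|}\,a(z[v,I]).
$$
Möbius inversion gives
$$
a(v)=\sum_{T\subseteq K}\Delta_T(z,v). \tag{6}
$$

The next proposition amounts to the dimension formula for a prime order greater than $k$ (see [9] for prime power orders). We include a short proof by interchanges.

**Proposition 13.** *Let $q>k$ be prime, and let $Y$ be a box whose sides have size $q$. Then there is a solution on $Y$. If $a$ has the same sum over all solutions on $Y$, then $\Delta_T(z,v)=0$ whenever $z,v\in Y$ and $|T|>s$.*

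**Proof.** Under any identification of the sides of $Y$ with $\mathbb F_q$, the Reed–Solomon code
$$
C=\{(f(1),\dots,f(k)):f\in\mathbb F_q[X],\ \deg f<s\}
$$
is a solution on $Y$.

A difference of order greater than $s+1$ is a signed sum of differences of order $s+1$ within $Y$. We may therefore assume that $|T|=s+1$. We may also assume that $z_i\ne v_i$ for all $i\in T$, since otherwise the terms cancel.

By Lagrange interpolation, there are non-zero $h_i\in\mathbb F_q$, for $i\in T$, such that
$$
\sum_{i\in T}h_ic_i=0\qquad(c\in C). \tag{7}
$$
Choose the identifications so that $z$ is the zero tuple and $v_i=h_i^{-1}$ for $i\in T$. For $I\subseteq T$, let $C_I$ be obtained from $C$ by interchanging $z_i$ and $v_i$ at every position $i\in I$. Each $C_I$ is a solution on $Y$, so
$$
\sum_{I\subseteq T}(-1)^{|T\setminus I|}\sum_{c\in C_I}a(c)=0. \tag{8}
$$

Group the terms of (8) by the word $c\in C$ from which they arise. If $c_i\notin\{z_i,v_i\}$ for some $i\in T$, these terms cancel. Otherwise, (7) says that the number of $i\in T$ with $c_i=v_i$ is divisible by $q$. This number is then zero, so $c$ vanishes on $T$ and hence $c=z$. The terms arising from $z$ sum to $\Delta_T(z,v)$, which is therefore zero. □

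**Theorem 14.** *For every $k$ there is an $n_0(k)$ such that the following holds for $1\le s\le k-2$ and $n\ge n_0(k)$. The non-trivial cliques induce pairwise distinct facets of $P_{n;I}^{(k,s)}$. With $t=k-s$, the number of clique facets lies between*
$$
n^{s-1}(n-1)^{t2^t/240}\qquad\text{and}\qquad\binom ks^{2^{t+1}}n^{\,s+t2^{t+1}} .
$$
*In particular, it is $n^{\Theta(s+t2^t)}$, with absolute implied constants.*

**Proof.** By Lemma 12, every tuple lies in a solution. We verify the two conditions of Lemma 3 for a non-trivial clique $Q$. All requirements on $n$ below depend only on $k$.

(i) Let $c\notin Q$, and let $C$ be a solution containing $c$. At each position $i$, independently, apply a uniformly random permutation of $M$ that fixes $c_i$. The image of $C$ is again a solution containing $c$.

Every $d\in C\setminus\{c\}$ agrees with $c$ in some number $j\le s-1$ of positions. For a given $j$, there are at most $\binom kj n^{s-j}$ such tuples. The other $k-j$ entries of the image of $d$ are independent, each uniform on $n-1$ symbols. By Lemma 2(c), the image can belong to $Q$ only if at least $s+1-j$ of these entries are essential. By Lemma 2(b), the expected number of members of $Q$ in the image of $C$ is thus at most
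$$
\sum_{j=0}^{s-1}\binom kj n^{s-j}\,2^k\Bigl(\frac{2^{t-1}}{n-1}\Bigr)^{s+1-j}=O_k(1/n).
$$
This is less than one for large $n$, which proves (i).

(ii) Let $ax$ be constant on $F(Q)$. By Lemma 2(b), for large $n$ there is a tuple $z$ with no essential entries. Define
$$
p(v)=\sum_{|T|\le s}\Delta_T(z,v).
$$
The summand indexed by $T$ depends only on the entries of $v$ in $T$. Hence $p$ lies in the row space of $A_n^{(k,s)}$.

Let $v\notin Q$. By maximality, some $c\in Q$ has $|c\cap v|<s$. Using Lemma 2(a), replace each entry $c_i$ equal to $z_i$ by a symbol outside $\{z_i,v_i\}$. We may thus assume that $c$ is also disjoint from $z$.

Let $q$ be the least prime greater than $k$. For $n>q$, choose sets $Y_i\supseteq\{z_i,v_i\}$ of size $q$, such that $c_i\in Y_i$ only if $c_i=v_i$. Every tuple of the resulting box $Y$ agrees with $c$ in fewer than $s$ positions.

Take a solution $C_0$ on $Y$. The $q^s+1$ tuples of $C_0\cup\{c\}$ are pairwise non-adjacent, so by Lemma 12 they extend to a solution $C$ of order $n$. All solutions on $Y$ cover the same constraints (1). Replacing $C_0$ in $C$ by any of them therefore gives a solution containing $c$, which lies in $F(Q)$. It follows that $a$ has the same sum over all solutions on $Y$. Proposition 13 and (6) now give $a(v)=p(v)$, proving (ii).

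The bounds on the number of facets are those of Proposition 4 and Corollary 7. The last assertion follows on taking $n_0(k)\ge2^k$, so that $\binom ks\le n$. □

## 6. Concluding remarks

For the axial polytopes, the facet theorem of [2] extends to all non-trivial cliques and to $n=4$, and no such extension holds for $n=3$. In the count of clique facets, the exponent of $n$ rises from $k$ to $\Theta(k2^k)$. For large $k$ and $n\ge2^k$, a list of these facets with one entry per symmetry class has $2^{\Theta(k^22^k)}$ entries.

Two questions remain open. The first concerns the constant in the exponent of Theorem 10, which we have not determined. Any admissible sets denser than those of Theorem 6 would improve the lower bound. The second concerns the least possible $n_0(k)$ in Theorem 14 for $s\ge2$. Our proof inherits a very large threshold from [8]. Some growth with $k$ is unavoidable, since for $s\ge2$ the polytope is empty when $k>n+s-1$ [2, Proposition 8].
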